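\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}

\begin{document}

\title{Sharp Exactness Results for the DNN Relaxation of\\ Random Standard Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q$ be a random symmetric $n\times n$ matrix with independent entries, diagonal distribution function $F_D$, off-diagonal distribution function $F_O$, and least diagonal entry $m_n$. Chen showed that if $n^5\E[F_O(m_n)^4]\to0$, then with high probability the doubly nonnegative (DNN) relaxation of
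\[
\min\{x^\top Qx:\ x\ge0,\ \1^\top x=1\}
\]
has a unique optimizer, of rank one. For the Gaussian orthogonal ensemble (GOE), the same work bounds the failure probability by $O((\ln n)^2/n^3)$. We show that it is enough that $n^{6/5}F_O(m_n)\to0$ in probability, and that $m_n$ may be replaced by the optimal value. If $F_D$ is within a constant factor of a log-concave function, then $nF_O(m_n)\to0$ is enough. This cannot be weakened to boundedness: for i.i.d.\ uniform entries the relaxation has a gap with probability bounded away from zero. For the GOE we prove
\[
\Prob(\text{the DNN relaxation has a gap})\sim c_*\frac{\sqrt{\ln n}}{n^5},
\]
where $c_*\in(0,\infty)$ is given by a finite-dimensional integral. For Gaussian Wigner matrices, the relaxation is exact with high probability if and only if the off-diagonal variance is at most the diagonal variance. For power-law left tails, it is exact with high probability for all exponents.

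\smallskip\noindent\textbf{Mathematics Subject Classification.} 90C20; 90C22; 60B20; 05C80
\end{abstract}

\section{Introduction}
A standard quadratic program (StQP) asks for the minimum of $x^\top Qx$ over the unit simplex. The problem is NP-hard. A basic semidefinite lower bound is obtained by replacing $xx^\top$ with a matrix that is positive semidefinite and entrywise nonnegative; see Bomze~\cite{Bomze} and Bomze and de Klerk~\cite{BdK}. We ask how often this doubly nonnegative (DNN) relaxation is exact when $Q$ has independent entries.

Chen, Peng, and Zhang~\cite{CPZ}, Chen and Peng~\cite{CP}, and Chen and Pittel~\cite{CPi} proved that random StQPs have sparse minimizers. The relaxation was taken up by Chen~\cite{Chen}, whose paper is our starting point. It joins $i$ and $j$ in a \emph{defect graph} when $Q_{ij}$ is below the least diagonal entry $m_n$. Under the condition
\begin{equation}\label{eq:chen}
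n^5\,\E[F_O(m_n)^4]\to0,
\end{equation}
all components of this graph have at most four vertices with high probability, and this forces exactness. For GOE data the argument bounds the failure probability by $O((\ln n)^2/n^3)$. A companion paper~\cite{Chen2} shows that the GOE minimizer fails to be a vertex with probability asymptotic to $2\sqrt{2\pi\ln n}/n$. Whether larger defect components actually produce a gap is left open in~\cite{Chen}.

Our first result weakens \eqref{eq:chen}, which requires the defect graph to have edge density $o(n^{-5/4})$. With no regularity assumption, density $o(n^{-6/5})$ suffices, and it may be measured at the optimal value instead of at $m_n$. If the diagonal distribution function is comparable to a log-concave function, density $o(n^{-1})$ suffices, and this order is optimal. Our second result determines the GOE failure probability up to a factor $1+o(1)$. For the models treated in~\cite{Chen}, the comparison is as follows; the parameters are defined in Section~\ref{sec:ext}.
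\begin{center}\small
\begin{tabular}{lll}
\hline
Model & Chen~\cite{Chen} & This paper\\ \hline
GOE failure probability & $O((\ln n)^2n^{-3})$ & $\sim c_*(\ln n)^{1/2}n^{-5}$\\
Gaussian Wigner & exact if $\sigma^2<\frac45\gamma^2$ & exact if and only if $\sigma^2\le\gamma^2$\\
Heavy tails & exact if $\alpha_O>\frac54\alpha_D$ & exact for all exponents\\
Finite endpoint & exact if $\beta_O>\frac54\beta_D$ & exact if $\beta_O>\beta_D$, but not if $\beta_O=\beta_D$\\ \hline
\end{tabular}
\end{center}
Here ``exact'' means exact with probability tending to one.

The proofs use the optimality conditions of the relaxation as well as the component sizes. A five-vertex block with a gap can be folded into a four-vertex block whose value is at least as low. Such four-vertex blocks are far more numerous, so the five-vertex block is rarely optimal. For the GOE, a sharp norm inequality leaves two candidates for the most likely failure, a path on five vertices and a star on six. Both occur at the scale $n^{-5}$ in the first-moment bound, and the star dominates by a logarithmic factor.

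Deterministic conditions for exactness are given by G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY}, Shaked-Monderer~\cite{SM}, and Blekherman, Dey, Dunbar, and Kocuk~\cite{BDDK}. Burer and Ye~\cite{BY} study exactness for other random quadratic programs. We take the defect graph and the counting of trees from~\cite{Chen}, two reduction rules from~\cite{SM}, and the extreme DNN matrices of order five from~\cite{Ycart,HJL,BAD}. Our averaging of optimality conditions over rows is in the spirit of~\cite{CP}.

\section{Universal model and main results}
Let $\1$ be the all-ones vector and $E:=\1\1^\top$. We write $Z[S]$ for a principal submatrix, $\|Z\|_F$ for the Frobenius norm, and $\|Z\|_\infty$ for the largest absolute value of an entry. Inequalities $\le$ between matrices are entrywise. The abbreviation w.h.p.\ means with probability tending to one, and $C$ denotes a constant that may change between occurrences. For a symmetric matrix $Z$, put
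\[
\begin{aligned}
\vartheta(Z)&:=\min\{\langle Z,X\rangle:\ \langle E,X\rangle=1,\ X\succeq0,\ X\ge0\},\\
\mu(Z)&:=\min\{x^\top Zx:\ x\ge0,\ \1^\top x=1\}.
\end{aligned}
\]
Then $\vartheta(Z)\le\mu(Z)\le\min_iZ_{ii}$. We call $Z$ \emph{exact} if $\vartheta(Z)=\mu(Z)$, and \emph{inexact} otherwise.

\begin{assumption}[Matrix model]\label{ass}
The entries $Q_{ij}$, $1\le i\le j\le n$, of the symmetric matrix $Q$ are independent. Those on the diagonal have distribution function $F_D$, and the others have distribution function $F_O$. Both laws are absolutely continuous and do not depend on $n$.
\end{assumption}

These are assumptions (A1) and (A2) of~\cite{Chen}. Throughout, $m_n:=\min_iQ_{ii}$.

\begin{definition}
The \emph{defect graph} $\Gamma(Z,t)$ of $Z$ at level $t$ has as edges the pairs $i\ne j$ with $Z_{ij}<t$. A distribution function $F$ is \emph{almost log-concave} if $g\le F\le Kg$ on $\R$ for some log-concave function $g\ge0$ and some constant $K\ge1$.
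\end{definition}

\begin{theorem}[Universal exactness theorem]\label{thm:univ}
Under Assumption~\ref{ass}, suppose that one of the following holds:
\begin{enumerate}[label=\textup{(T\arabic*)}]
\item $n^{6/5}F_O(\vartheta(Q))\to0$ in probability;
\item $F_D$ is almost log-concave, and $nF_O(m_n)\to0$ in probability.
\end{enumerate}
Then w.h.p.\ the DNN optimizer of $Q$ is unique and has rank one. Under \textup{(T2)}, moreover, $\vartheta(Q)=m_n$ w.h.p.
\end{theorem}

To verify (T1), one may replace $\vartheta(Q)$ by $m_n$ or by the objective value of any point of the simplex. In particular, \eqref{eq:chen} implies (T1) by Markov's inequality. Proposition~\ref{prop:endpoint} shows that convergence to zero in (T2) cannot be replaced by boundedness in probability.

A GOE matrix has $N(0,1)$ diagonal entries and $N(0,1/2)$ off-diagonal entries. Let $\U$ be the set of inexact $5\times5$ matrices, let $G$ be a $5\times5$ GOE matrix, and define
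\[
V:=\int_{\R^4}\Prob\bigl(G-z\1^\top-\1z^\top\in\U\bigr)\,dz_1\cdots dz_4,
\qquad z:=(z_1,z_2,z_3,z_4,0)^\top.
\]

\begin{theorem}[GOE asymptotics]\label{thm:goe}
We have $0<V<\infty$. If $Q$ is GOE, then
\[
\Prob(\text{the DNN optimizer is unique and has rank one})
=1-(c_*+o(1))\frac{\sqrt{\ln n}}{n^5},
\]
where $c_*:=\sqrt2\,\pi^{5/2}\,10!\,5^{-6}\,V$.
\end{theorem}

\section{Deterministic structure of inexact instances}
The functions $\vartheta$ and $\mu$ are concave and $1$-Lipschitz for $\|\cdot\|_\infty$. They increase by $t$ when $tE$ is added, and they cannot decrease on passing to a principal submatrix. By definition, $\mu(Z)\ge t$ means that $Z-tE$ is copositive. A matrix is \emph{SPN} if it is the sum of a positive semidefinite matrix and a nonnegative matrix. A multiple of $I+E$ is strictly feasible for the relaxation, so conic duality gives
\[
\vartheta(Z)\ge t\iff Z-tE\text{ is SPN}.
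\]
Copositive matrices of order at most four are SPN~\cite{Diananda}, so all matrices of these orders are exact. The Horn matrix $H$ of order five, with entries $-1$ on the edges of a five-cycle and $1$ elsewhere, is copositive but not SPN~\cite{HN}. Thus $\U$ is a nonempty open set.

\begin{lemma}[Generic uniqueness]\label{lem:unique}
Under Assumption~\ref{ass}, $\vartheta(Q)$ has a continuous distribution function. Almost surely, the DNN optimizer is unique, and it has rank one if and only if $Q$ is exact.
\end{lemma}

\begin{proof}
Each line $Z+\R E$ meets each level set of $\vartheta$ once, so the level sets are Lebesgue null. Every optimizer is a supergradient of the finite concave function $\vartheta$, which is differentiable almost everywhere. This gives uniqueness. The feasible matrices of rank one are the matrices $xx^\top$ with $x$ in the simplex, which gives the last claim.
\end{proof}

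It therefore suffices to study the probability that $Q$ is inexact. We use two known reductions.

\begin{lemma}[Shaked-Monderer {\cite[Lemmas 3.7 and 3.3]{SM}}]\label{lem:reduce}
The following hold, and they remain true with ``SPN'' in place of ``copositive''.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A matrix $A$ is copositive if and only if $A[S]$ is copositive for each component $S$ of $\Gamma(A,0)$.
\item If $d>0$ and $b\ge0$, then $\left(\begin{smallmatrix}d&-b^\top\\-b&A\end{smallmatrix}\right)$ is copositive if and only if $A-bb^\top/d$ is copositive.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:embed}
Let $Z[S]$ be inexact and let $a\ge\mu(Z[S])$. If $\vartheta(Z[S^c])\ge a$ and $Z_{ij}\ge a$ for all $i\in S$ and $j\notin S$, then $Z$ is inexact.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:reduce}(i) gives $\mu(Z)\ge\mu(Z[S])$, and $\mu(Z[S])>\vartheta(Z[S])\ge\vartheta(Z)$.
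\end{proof}

\begin{definition}[Obstruction]
An \emph{obstruction} is an inexact matrix whose DNN optimizer is unique and has positive diagonal.
\end{definition}

If $Q$ is inexact with unique optimizer $X$, and $S:=\{i:X_{ii}>0\}$, then $Q[S]$ is an obstruction and $\vartheta(Q[S])=\vartheta(Q)$. We call it \emph{the obstruction of $Q$}. For an obstruction $Z$ with optimizer $X$, we always write
\[
\theta:=\vartheta(Z),\qquad A:=Z-\theta E,\qquad r_i:=\sqrt{A_{ii}},\qquad p_{ij}:=X_{ij}/(X\1)_i.
\]
Its order is at least five, and $r_i>0$ because $Z_{ii}\ge\mu(Z)>\theta$.

\begin{proposition}[Optimality conditions]\label{prop:kkt}
Every obstruction has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The pairs with $A_{ij}<0<X_{ij}$ form a connected graph on the whole index set.
\item There are vectors $u_i$ such that $u_i\cdot u_j=A_{ij}$ whenever $X_{ij}>0$, and $\sum_jp_{ij}u_j=0$ for every $i$. In particular, $|u_i|=r_i$ and $\sum_jp_{ij}A_{ij}=0$.
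\item $p_{ij}+p_{ji}\le1$ for $i\ne j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that no pair as in (i) crosses some partition into two nonempty parts. Let $X_1,X_2$ be the corresponding diagonal blocks of $X$, padded with zeros. Then $0=\langle A,X\rangle\ge\langle A,X_1\rangle+\langle A,X_2\rangle$, and both terms are nonnegative. A multiple of $X_1$ is therefore a second optimizer, a contradiction.

For (ii), write $A=P+N$ with $P\succeq0$ and $N\ge0$. Then $\langle P,X\rangle=\langle N,X\rangle=0$. Hence $XP=0$, and $N_{ij}=0$ whenever $X_{ij}>0$. Take vectors with Gram matrix $P$, and note that $|\sum_jX_{ij}u_j|^2=(XPX)_{ii}=0$.

Finally, $p_{ij}+p_{ji}\le X_{ij}/(X_{ij}+X_{ii})+X_{ij}/(X_{ij}+X_{jj})$. The right side is at most one because $X_{ij}^2\le X_{ii}X_{jj}$.
\end{proof}

\section{Local analysis of small obstructions}
We use the description of the extreme rays in order five.

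\begin{theorem}[Ycart~\cite{Ycart}; Hamilton-Jester and Li~\cite{HJL}; see also~\cite{BAD}]\label{thm:extreme}
If $X$ spans an extreme ray of the cone of $5\times5$ DNN matrices, then either $X$ has rank one, or $X$ has rank three and its positive off-diagonal entries form a five-cycle.
\end{theorem}

\subsection{Obstructions of order five}
A unique optimizer spans an extreme ray. By Theorem~\ref{thm:extreme} and Proposition~\ref{prop:kkt}(i), an obstruction of order five can thus be labeled so that the graph of $X$ is the cycle $1,2,3,4,5$ and $A_{i,i+1}<0$ for $1\le i\le4$. We use this labeling.

\begin{lemma}[Angles]\label{lem:angles}
For an obstruction of order five, there are $\psi_1,\dots,\psi_4\in(0,\pi/2)$ with sum $\Psi<\pi$ such that
\[
A_{i,i+1}=-r_ir_{i+1}\cos\psi_i\quad(1\le i\le4),\qquad A_{15}=r_1r_5\cos\Psi.
\]
\end{lemma}

\begin{proof}
Since $X$ has rank three, the vectors $u_i$ may be taken in $\R^2$. With indices modulo five,
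\begin{equation}\label{eq:three}
X_{i,i-1}u_{i-1}+X_{ii}u_i+X_{i,i+1}u_{i+1}=0.
\end{equation}
Taking the determinant with $u_i$ shows that $X_{i,i+1}\det(u_i,u_{i+1})$ does not depend on $i$. If it were zero, then $A_{12}=-r_1r_2$, so the form of $A$ would vanish at $r_2e_1+r_1e_2$ and $Z$ would be exact. After a reflection, the counterclockwise angle from $u_i$ to $u_{i+1}$ is therefore $\pi-\psi_i$, with $0<\psi_i<\pi$ for all five $i$.

The determinant of \eqref{eq:three} with $u_{i-1}$ gives $\det(u_{i-1},u_{i+1})<0$, that is, $\psi_{i-1}+\psi_i<\pi$. Hence $\sum_{i=1}^5\psi_i<5\pi/2$. The total angle $5\pi-\sum_{i=1}^5\psi_i$ is a multiple of $2\pi$, so $\sum_{i=1}^5\psi_i=\pi$. The formulas follow, and $A_{i,i+1}<0$ gives $\psi_i<\pi/2$ for $i\le4$.
\end{proof}

The next lemma is a weighted form of the familiar monotonicity of theta numbers under graph homomorphisms. The \emph{fold} of a $5\times5$ matrix $Z$ is the symmetric matrix $Z'$ on $\{2,3,4,5\}$ that agrees with $Z$ except that
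\[
Z'_{33}:=\min(Z_{11},Z_{33}),\qquad Z'_{3j}:=\min(Z_{1j},Z_{3j})\quad(j=2,4,5).
\]

\begin{lemma}[Folding]\label{lem:fold}
An obstruction $Z$ of order five satisfies $\vartheta(Z')\le\vartheta(Z)$.
\end{lemma}

\begin{proof}
Add row and column $1$ of $X$ to row and column $3$, and delete index $1$. The resulting matrix $X'$ is feasible. Since $X_{13}=0$, we have $X'_{33}=X_{11}+X_{33}$, and hence $\langle Z',X'\rangle\le\langle Z,X\rangle$.
\end{proof}

\subsection{Obstructions of small norm}
We define two symmetric $0$--$1$ matrices. The \emph{path pattern} $\Pi_5$ has its ones at the edges $12,23,34,45$ and at the diagonal positions $22,44$. The \emph{star pattern} $\Pi_6$, indexed by $\{o,1,\dots,5\}$, has its ones at the edges $o1,\dots,o5$ and at $oo$. The positions of the ones are called \emph{marked}, and the others \emph{free}. A vertex is marked if its diagonal position is marked, so each marked edge has exactly one marked end. Note that $\|\Pi_k\|_F^2=k+5$ and $\vartheta(-\Pi_k)=-1$.

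\begin{proposition}[Extremal patterns]\label{prop:energy}
Let $Z$ be a limit of obstructions of order $k$. If $\vartheta(Z)\le-1$ and $\|Z\|_F^2\le k+5$, then $k\in\{5,6\}$ and $Z=-\Pi_k$ up to relabeling.
\end{proposition}

\begin{proof}
It suffices to treat the case $\vartheta(Z)=-1$. Indeed, that case applies to $Z/|\vartheta(Z)|$, and the norm bound then forces $|\vartheta(Z)|=1$. So let $A=Z+E$.

Pass to a subsequence along which the graph in Proposition~\ref{prop:kkt}(i) contains a fixed spanning tree $T$, and along which $p_{ij}$, $u_i$ and, for $k=5$, $\psi_i$ converge. We use the same letters for the limits. For $e\in T$ write $Z_e=-1-\beta_e$ with $\beta_e\ge0$, and put $s:=\sum_e\beta_e$.

\emph{Case $k\ge6$.} Give the positions $f=ij$, $i\le j$, the weights $w_{ii}:=p_{ii}$ and $w_{ij}:=p_{ij}+p_{ji}$. By Proposition~\ref{prop:kkt},
\[
0\le w_f\le1,\qquad \sum_fw_f=k,\qquad \sum_fw_fA_f=0.
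\]
The positions outside $T$ therefore have total weight at least one, and $\sum_{f\notin T}w_fA_f\le s$. One of them has $A_f\le s$, so
\[
k+5\ge\|Z\|_F^2\ge2(k-1)+4s+(1-s)_+^2\ge2k-1+2s.
\]
Thus $k=6$ and $s=0$. Off-diagonal entries count twice in the norm, so this position is diagonal, say $oo$. Moreover $Z_{oo}=-1$, and all other entries outside $T$ vanish.

Now $A\ge0$, with zeros exactly on $T$ and at $oo$. These six positions carry all the weight, so each has weight one. Root $T$ at $o$. Starting from $p_{oo}=1$, induction on the depth gives $p_{ij}=1$ whenever $j$ is the parent of $i$. Proposition~\ref{prop:kkt}(ii) then gives $u_j=0$, so $A_{jj}=0$ and $j=o$. Hence $T$ is the star with center $o$.

\emph{Case $k=5$.} By Lemma~\ref{lem:angles} we may take $T$ to be the path $1,\dots,5$, with $\beta_i=r_ir_{i+1}\cos\psi_i$, $0\le\psi_i\le\pi/2$ and $\Psi\le\pi$. Then $10\ge\|Z\|_F^2\ge8+\Sigma$, where
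\[
\Sigma:=\sum_{i=1}^5(1-r_i^2)^2+4\sum_{i=1}^4\beta_i+2(1-r_1r_5\cos\Psi)^2 .
\]
If $\Psi\ge\pi/2$, the last term is at least $2$. Then all $r_i=1$ and all $\beta_i=0$, which gives the contradiction $\Psi=2\pi$.

So $\Psi<\pi/2$, and at most one $\psi_i$ exceeds $\pi/4$. The path therefore has two disjoint edges with $\cos\psi_i\ge1/\sqrt2$. If the ends of such an edge have radii $r\le r'$, the edge and its ends contribute to $\Sigma$ at least
\[
(1-r^2)^2+(1-r'^2)^2+2\sqrt2\,rr'\ge1+(2\sqrt2-2)r^2+(1-r'^2)^2.
\]
As $\Sigma\le2$, both edges have $(r,r')=(0,1)$, and all remaining terms of $\Sigma$ vanish. Thus two radii are $0$, three are $1$, every $\beta_i$ is $0$, and $r_1r_5\cos\Psi=1$. It follows that $r_1=r_5=1$ and $\Psi=0$, and then that $r_2=r_4=0$. The norm bound makes the remaining entries of $Z$ zero, so $Z=-\Pi_5$.
\end{proof}

Near either pattern, the edges at a marked vertex must be almost equal.

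\begin{lemma}[Balance]\label{lem:balance}
Let $Z$ be an obstruction of order $k\in\{5,6\}$ with $\theta<0$. Let $W$ be the largest absolute value of its entries at the free positions of $\Pi_k$, and assume $W\le|\theta|/10$. Then $\beta_e:=-A_e>0$ for every marked edge $e$. If $e$ and $e'$ are marked edges at the marked vertex $a$, then
\[
A_{aa}\le\frac{2\beta_e^2}{|\theta|},\qquad \Bigl|\frac{\beta_e}{\beta_{e'}}-1\Bigr|\le\frac{4W}{|\theta|}.
\]
\end{lemma}

\begin{proof}
Put $M:=|\theta|+W$ and $\rho:=M/(|\theta|-W)$. The free entries of $A$ lie in $[M/\rho,M]$. By Proposition~\ref{prop:kkt}(i), every marked edge has $A_e<0<X_e$. We claim that, for $e=aj$,
\begin{equation}\label{eq:balance}
\rho^{-3/2}\sqrt M\le\beta_e/r_a\le\sqrt M.
\end{equation}
The upper bound follows from $\beta_e\le r_ar_j$. For the path, Lemma~\ref{lem:angles} gives $\beta_e/r_a\ge r_j\cos\Psi$ and $\cos\Psi=A_{15}/(r_1r_5)\ge1/\rho$. For the star, start from $-p_{jo}u_o=\sum_{i\ne o}p_{ji}u_i$. Taking the inner product with $u_j$, and separately taking norms, gives
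\[
p_{jo}\beta_e\ge(1-p_{jo})M/\rho,\qquad p_{jo}r_o\le(1-p_{jo})\sqrt M.
\]
Since $0<p_{jo}<1$, this proves \eqref{eq:balance}. The lemma follows because $\rho^3\le2$ and $\rho^{3/2}\le1+4W/|\theta|$ when $W\le|\theta|/10$.
\end{proof}

\section{Proof of the universal theorem}
We begin with the case in which no regularity is assumed.

\begin{proof}[Proof of Theorem~\ref{thm:univ} under \textup{(T1)}]
Fix $\varepsilon\in(0,1)$. By Lemma~\ref{lem:unique}, there is a deterministic $t=t_n$ with $\Prob(\vartheta(Q)>t)=\varepsilon$. Put $q:=F_O(t)$. Since $F_O(\vartheta(Q))\ge q$ with probability at least $\varepsilon$, condition (T1) gives $n^6q^5\to0$, and hence $nq\to0$.

The graph $\Gamma:=\Gamma(Q,t)$ is an Erd\H{o}s--R\'enyi graph with edge probability $q$. It contains $O(n^6q^5)$ six-vertex trees and $O((nq)^3)$ cycles in expectation. So w.h.p.\ it is a forest whose components have at most five vertices.

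Call a four-element set $S$ \emph{good} if it induces a connected subgraph of $\Gamma$ and $\vartheta(Q[S])\le t$. Let $p$ be the probability that a fixed set is good, and let $N$ count the good sets that are components of $\Gamma$. Distinct components are disjoint, so
\[
\E N=\binom n4p(1-q)^{4(n-4)},\qquad \E[N(N-1)]\le(\E N)^2(1-q)^{-16}.
\]
If $N\ge1$, then $\vartheta(Q)\le t$. When $p>0$, Chebyshev's inequality therefore gives
\[
\varepsilon\le\Prob(N=0)\le\frac1{\E N}+(1-q)^{-16}-1.
\]
Consequently $n^4p\le C/\varepsilon$ for large $n$.

Suppose now that $Q$ is inexact, that $\vartheta(Q)\le t$, and that $\Gamma$ is a forest as above. By Proposition~\ref{prop:kkt}(i), the obstruction $Z$ of $Q$ has order five. By Lemma~\ref{lem:fold}, some ordered five-tuple of indices thus gives a submatrix $Z$ with
\begin{equation}\label{eq:foldevent}
Z_{12},Z_{23},Z_{34},Z_{45}<t,\qquad\vartheta(Z')\le t.
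\end{equation}

Fix such a tuple in advance. The entries of $Z'$ on and above the diagonal depend on disjoint groups of entries of $Z$. For i.i.d.\ variables $\xi,\xi'$ and a Borel set $B$,
\[
\begin{aligned}
\Prob(\min(\xi,\xi')\in B)&\le2\Prob(\xi\in B),\\
\Prob(\min(\xi,\xi')\in B,\ \max(\xi,\xi')<t)&\le2\Prob(\xi\in B)\Prob(\xi<t).
\end{aligned}
\]
Apply the second bound to $Z'_{23}$ and the first to the other three minima. On the event $\{Z_{12},Z_{23}<t\}$, the law of $Z'$ is then at most $16q$ times the law of a $4\times4$ principal submatrix of $Q$. Under \eqref{eq:foldevent}, the graph $\Gamma(Z',t)$ is connected. Hence \eqref{eq:foldevent} has probability at most $16qp$, and
\[
\Prob(Q\text{ is inexact})\le\varepsilon+o(1)+16n^5qp\le\varepsilon+o(1)+Cnq/\varepsilon .
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

For (T2), we first restate the tail condition. The variable $F_D(m_n)$ is the minimum of $n$ independent uniform variables, so $nF_D(m_n)$ converges in law to a standard exponential variable.

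\begin{lemma}\label{lem:ratio}
We have $nF_O(m_n)\to0$ in probability if and only if $F_O(t)/F_D(t)\to0$ as $F_D(t)\downarrow0$.
\end{lemma}

\begin{proof}
The ratio condition is sufficient because $nF_D(m_n)$ is tight. Conversely, let $u:=F_D(t)\in(0,1/2]$ and $n:=\lceil1/u\rceil$. With probability $(1-u)^n\ge1/8$ we have $m_n>t$, and then $nF_O(m_n)\ge F_O(t)/F_D(t)$.
\end{proof}

\begin{lemma}[Tree bound for all orders]\label{lem:trees}
Let $F_D$ be almost log-concave with constant $K$. Let $m$ satisfy $0<u:=F_D(m)\le1/(2K)$, and suppose that $F_O\le\varepsilon F_D$ on $(-\infty,m]$. Let $Q'$ follow Assumption~\ref{ass} in an order at most $n$, conditioned on all its diagonal entries exceeding $m$. If $\lambda:=25e\varepsilon Knu\le1/2$, then
\[
\Prob(\vartheta(Q')<m)\le(1+4eKnu)\lambda.
\]
\end{lemma}

\begin{proof}
Let $g\le F_D\le Kg$ with $g$ log-concave. The point $m$ is interior to $\{g>0\}$, so $\ln g$ has a supergradient $h$ at $m$. We have $h>0$, because $g(t)\ge F_D(t)/K>g(m)$ for large $t$. Thus $F_D(m+s)\le Kue^{hs}$ for all real $s$. Put
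\[
d_i:=Q'_{ii}-m,\qquad b_{ij}:=(m-Q'_{ij})_+\quad(i\ne j),\qquad \Lambda:=-\ln(2Ku),\qquad q:=\varepsilon Ku.
\]
The variables $\xi_i:=(\Lambda-hd_i)_+$ and $\xi_{ij}:=hb_{ij}$, $i<j$, are independent, and
\begin{equation}\label{eq:exp}
\Prob(\xi_i>s)\le e^{-s},\qquad\Prob(\xi_{ij}>s)\le qe^{-s}\qquad(s\ge0).
\end{equation}
The graph $\Gamma(Q',m)$ contains a cycle with probability at most $\sum_{k\ge3}(nq)^k\le\lambda$.

Suppose that this graph is a forest and that $\vartheta(Q')<m$. The matrix with diagonal entries $d_i$ and off-diagonal entries $-b_{ij}$ is entrywise at most $Q'-mE$, so it is not positive semidefinite. Hence there are a component $T$, with $k\ge2$ vertices, and a unit vector $y\ge0$ on it such that
\[
\sum_iy_i^2\xi_i+\sum_{ij\in T}2y_iy_j\xi_{ij}>\Lambda.
\]
The $2k-1$ coefficients lie in $[0,1]$, and at most one of them exceeds $4/5$. Indeed, if $y_i^2>4/5$, then $2y_iy_j\le2y_i\sqrt{1-y_i^2}<4/5$, and the coefficients not involving $i$ are below $1/5$. The coefficients of two distinct edges have sum at most $\sqrt2<8/5$. Consequently some vertex or edge $f$ of $T$ satisfies
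\[
\xi_f+\tfrac45\sum_{f'\ne f}\xi_{f'}>\Lambda.
\]

Fix $T$ and $f$. The event that this inequality holds and that $\xi_{ij}>0$ on all edges of $T$ is increasing. By \eqref{eq:exp}, we may bound its probability by replacing each $\xi_i$ with a standard exponential variable $\zeta$, and each $\xi_{ij}$ with such a variable times an independent Bernoulli$(q)$ variable. Since $\Prob(\zeta>x)\le e^{-x}$ for all real $x$ and $\E e^{4\zeta/5}=5$, the probability is at most $q^{k-1}e^{-\Lambda}5^{2k-2}$.

By Cayley's formula, there are at most $\binom nkk^{k-2}(2k-1)\le(en)^k$ choices of $(T,f)$. The union bound gives
\[
2Ku\sum_{k\ge2}(en)^k(25q)^{k-1}\le4eKnu\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ} under \textup{(T2)}]
Condition on $m_n$ and on the index $o$ at which it is attained. By Lemma~\ref{lem:ratio}, the least $\varepsilon$ with $F_O\le\varepsilon F_D$ on $(-\infty,m_n]$ tends to zero in probability, while $nF_D(m_n)$ is tight. Lemma~\ref{lem:trees} shows that w.h.p.\ the matrix obtained by deleting index $o$ has DNN value at least $m_n$. Row $o$ contains an entry below $m_n$ with conditional probability at most $nF_O(m_n)$. By Lemma~\ref{lem:reduce}(i), w.h.p.\ $\vartheta(Q)\ge m_n\ge\mu(Q)$.
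\end{proof}

\section{GOE specialization and exact asymptotics}
Throughout this section $Q$ is GOE. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and define $\ell=\ell_n$ by $n\Phi(-\ell)=1$. Mills' ratio gives $\ell\sim\sqrt{2\ln n}$ and $\varphi(\ell)\sim\ell/n$. If an entry of $Q$ is written as $-\ell+y/\ell$, then $y$ has density
\begin{equation}\label{eq:dens}
\frac{1+o(1)}n\,e^{y-y^2/(2\ell^2)}\quad\text{(diagonal)},\qquad
(1+o(1))\frac{2\sqrt\pi\,\ell}{n^2}\,e^{2y-y^2/\ell^2}\quad\text{(off-diagonal)},
\end{equation}
where the $o(1)$ terms do not depend on $y$. We also have
\begin{equation}\label{eq:tail}
n\Phi(-\ell+y/\ell)\to e^y\ \text{ locally uniformly},\qquad
n\Phi(-\ell+y/\ell)\ge e^{y/2}\quad(0\le y\le\ell^2/2).
\end{equation}
The inequality holds because $(\ln\Phi)'(x)\ge|x|$ for $x<0$.

\begin{lemma}[Localization]\label{lem:local}
Outside an event of probability $o(n^{-5})$, either $Q$ is exact, or its obstruction $Q[S]$ has order $k\in\{5,6\}$ and can be labeled so that $\|Q[S]+\ell\,\Pi_k\|_\infty\le\ell/100$.
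\end{lemma}

\begin{proof}
By Proposition~\ref{prop:energy} and compactness, there is $\varepsilon\in(0,1/100)$ with the following property. If an obstruction $Z$ of order $k\le7$ satisfies $\vartheta(Z)\le-1+\varepsilon$ and $\|Z\|_F^2\le k+5+\varepsilon$, then $k\in\{5,6\}$ and $\|Z+\Pi_k\|_\infty\le1/100$ after relabeling. Put $t:=-(1-\varepsilon)\ell$ and discard three events.

The event $m_n>t$ has probability at most $\exp(-e^{\varepsilon\ell^2/2})$, by \eqref{eq:tail}. The event that $\Gamma(Q,t)$ contains an eight-vertex tree has probability at most $n^{8-14(1-\varepsilon)^2+o(1)}$. The event that $\|Q[S]\|_F^2>(|S|+5+\varepsilon)\ell^2$ for some $S$ with $|S|\le7$ has probability at most $n^{-5-\varepsilon+o(1)}$, because $\|Q[S]\|_F^2$ is chi-square with a bounded number of degrees of freedom.

All three probabilities are $o(n^{-5})$. Outside these events $\vartheta(Q)\le t$, so Proposition~\ref{prop:kkt}(i) shows that the obstruction has order at most seven. Apply the property to $Z=Q[S]/\ell$.
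\end{proof}

Fix $k\in\{5,6\}$ and a labeled set $S$ of size $k$. Let $\B_k$ be the event that $Q[S]$ is an obstruction with $\|Q[S]+\ell\,\Pi_k\|_\infty\le\ell/100$, and put $\theta:=\vartheta(Q[S])$. If $Q[S]$ is the obstruction of $Q$, then all other diagonal entries are at least $\theta$. Given $Q[S]$, the latter event has probability
\[
\pi_n:=(1-\Phi(\theta))^{n-k}.
\]
Lemma~\ref{lem:local} therefore gives
\begin{equation}\label{eq:union}
\Prob(Q\text{ is inexact})\le n^5\,\E[\pi_n;\B_5]+n\binom{n-1}5\E[\pi_n;\B_6]+o(n^{-5}).
\end{equation}
Write each marked entry as $Q_f=-\ell+y_f/\ell$, and put $Y:=\max_f|y_f|$. Let $W$ be the largest absolute value of a free entry of $Q[S]$.

\begin{lemma}[Domination]\label{lem:dom}
On $\B_k$, let $e,e'$ be marked edges at a marked vertex $a$, and let $a'$ be any marked vertex. Then $y_e<y_{aa}$, and
\begin{equation}\label{eq:close}
|y_e-y_{e'}|\le\frac{5W}\ell\,(y_{aa}-y_{e'}),\qquad |y_{aa}-y_{a'a'}|\le\frac{12Y^2}{\ell^2}.
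\end{equation}
Moreover, with sums over the marked vertices and the marked edges,
\begin{equation}\label{eq:dom}
\pi_n\exp\Bigl(\sum_ay_{aa}+2\sum_ey_e\Bigr)\le Ce^{-Y}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=-\ell+y/\ell$ and $s_e:=y-y_e$. The Lipschitz property of $\vartheta$ gives $|y|\le\ell^2/100$, so $s_e\le\ell^2/50$. Lemma~\ref{lem:balance} applies with $\beta_e=s_e/\ell$. It gives $s_e>0$ and
\[
0<y_{aa}-y\le3s_e^2/\ell^2\le s_e,\qquad |s_e-s_{e'}|\le5Ws_{e'}/\ell.
\]
Since $s_e\le y_{aa}-y_e\le2Y$, we obtain \eqref{eq:close}. Next, the exponent in \eqref{eq:dom} equals
\[
(k+5)y+\sum_a(y_{aa}-y)-2\sum_es_e\le(k+5)y-\sum_es_e.
\]
By \eqref{eq:tail}, $\pi_n\le Ce^{-12y_+}$. The left side of \eqref{eq:dom} is thus at most $C\exp(-|y|-\sum_es_e)$, and $Y\le|y|+\sum_es_e$.
\end{proof}

\begin{lemma}[Paths are negligible]\label{lem:path}
We have $n^5\,\E[\pi_n;\B_5]=O(n^{-5})$.
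\end{lemma}

\begin{proof}
Condition on the free entries. On $\B_5\cap\{Y\le R\}$, the six marked variables satisfy
\[
|y_{12}-y_{23}|\le10WR/\ell,\qquad|y_{34}-y_{45}|\le10WR/\ell,\qquad|y_{22}-y_{44}|\le12R^2/\ell^2.
\]
This region has volume at most $CW^2R^7\ell^{-4}$. Summing over integers $R\ge1$ gives $\int_{\B_5}e^{-Y}\,dy\le CW^2\ell^{-4}$. By \eqref{eq:dens} and \eqref{eq:dom},
\[
n^5\,\E[\pi_n;\B_5]\le Cn^5\,n^{-2}\,(\ell n^{-2})^4\,\ell^{-4}\,\E W^2=O(n^{-5}).\qedhere
\]
\end{proof}

For the star, let $G:=Q[\{1,\dots,5\}]$ be the block of the leaves, so that $W=\|G\|_\infty$. On the region $y_{o5}<y_{oo}$ we use the coordinates $x\in\R$, $s>0$ and $z_1,\dots,z_4\in\R$ defined by
\begin{equation}\label{eq:coords}
y_{oo}=x,\qquad y_{oj}=x-s(1+z_j/\ell),\qquad z_5:=0.
\end{equation}
The Jacobian is $(s/\ell)^4$.

\begin{lemma}[Limit of a star]\label{lem:star}
Fix $(G,x,s,z)$, let $Q[S]$ be the corresponding $6\times6$ matrix, and put $R:=G-z\1^\top-\1z^\top$. Then $\vartheta(Q[S])=Q_{oo}-O(\ell^{-3})$. For all large $n$, the matrix $Q[S]$ is inexact if $R\in\U$, and exact if $R\notin\overline\U$.
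\end{lemma}

\begin{proof}
For $\lambda$ in a bounded interval, put $t_\lambda:=Q_{oo}-s^2/(\ell^2(\ell+\lambda))$. This is increasing in $\lambda$, and
\[
t_\lambda-Q_{oj}=\frac s\ell\Bigl(1+\frac{z_j}\ell+O(\ell^{-2})\Bigr)>0.
\]
The Schur complement $\Sigma_\lambda$ of the entry $oo$ in $Q[S]-t_\lambda E$ has entries
\[
G_{ij}-t_\lambda-(\ell+\lambda)\Bigl(1+\frac{z_i+z_j}\ell+O(\ell^{-2})\Bigr)=R_{ij}-\lambda+O(\ell^{-1}),
\]
uniformly in $\lambda$. By Lemma~\ref{lem:reduce}(ii),
\[
\mu(Q[S])=t_{\lambda_n},\qquad\vartheta(Q[S])=t_{\lambda_n'},\qquad\text{where }\lambda_n\to\mu(R),\quad\lambda_n'\to\vartheta(R).
\]
This proves the estimate for $\vartheta$ and settles the case $R\in\U$.

The set $\U$ is invariant under adding multiples of $E$. If $R\notin\overline\U$, then $\Sigma_{\lambda_n}$ is therefore exact for large $n$. Being copositive, it is SPN, and so $\vartheta(Q[S])\ge t_{\lambda_n}=\mu(Q[S])$.
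\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goe}]
Let $\chi\ge0$ be a function of $Q[S]$ that vanishes unless $Q_{o5}<Q_{oo}$. By \eqref{eq:dens} and \eqref{eq:coords},
\begin{equation}\label{eq:int}
n\binom{n-1}5\E\chi=(1+o(1))\frac{(2\sqrt\pi)^5}{120}\,\frac\ell{n^5}\;\E_G\!\int\chi f_n\,dx\,ds\,dz,
\end{equation}
where $0\le f_n\le s^4\exp(y_{oo}+2\sum_jy_{oj})$ and $f_n\to s^4e^{11x-10s}$ pointwise. Define
\[
I:=\E_G\!\int\1_{\{R\in\U\}}\,e^{-e^x}s^4e^{11x-10s}\,dx\,ds\,dz=10!\cdot\frac{24}{10^5}\cdot V.
\]

\emph{Upper bound.} Take $\chi=\pi_n\1_{\B_6}$. On $\B_6$, \eqref{eq:close} gives $|z_j|\le5W$, and $|x|+s\le3Y$. By \eqref{eq:dom}, $\chi f_n$ is bounded by the integrable function
\[
Cs^4e^{-(|x|+s)/3}\,\1_{\{\max_j|z_j|\le5\|G\|_\infty\}}.
\]
The set $\U$ is semialgebraic, so its boundary is Lebesgue null, and $R$ has a density for each $z$. Lemma~\ref{lem:star} and \eqref{eq:tail} thus give $\limsup\chi\le\1_{\{R\in\U\}}e^{-e^x}$ almost everywhere. By the reverse Fatou lemma, the upper limit of the expected integral in \eqref{eq:int} is finite and at most $I$. By Lemma~\ref{lem:path}, the other terms of \eqref{eq:union} are $o(\ell/n^5)$.

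\emph{Lower bound.} Let $\mathcal E$ be the event that $Q$ is inexact, that $Q_{oo}=m_n$, and that the neighbors of $o$ in $\Gamma(Q,m_n)$ are exactly the five leaves. The $n\binom{n-1}5$ events of this form are disjoint up to null sets. Take $\chi=\Prob(\mathcal E\mid Q[S])$, and fix $(G,x,s,z)$ with $R\in\U$.

For large $n$, Lemma~\ref{lem:star} and Corollary~\ref{cor:embed} show that $\mathcal E$ occurs if all entries between $S$ and $S^c$ exceed $Q_{oo}$ and $\vartheta(Q[S^c])>Q_{oo}$. The first condition has probability $1-O(\ell/n)$. The GOE satisfies (T2), by log-concavity of $\Phi$ and Lemma~\ref{lem:ratio}. So w.h.p.\ $\vartheta(Q[S^c])$ equals the least diagonal entry of $Q[S^c]$, and by \eqref{eq:tail} the second condition has probability tending to $e^{-e^x}$. By Fatou's lemma, the lower limit of the expected integral in \eqref{eq:int} is at least $I$.

The two bounds show that $I<\infty$, and hence $V<\infty$. Also $V>0$, since $\U$ is open and nonempty. We conclude that
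\[
\Prob(Q\text{ is inexact})\sim\frac{(2\sqrt\pi)^5}{120}\cdot10!\cdot\frac{24}{10^5}\cdot V\,\frac{\sqrt{2\ln n}}{n^5}=c_*\frac{\sqrt{\ln n}}{n^5}.
\]
Lemma~\ref{lem:unique} completes the proof.
\end{proof}

\section{Extensions and open directions}\label{sec:ext}
We return to the three families considered in~\cite[Section~7]{Chen}. Assumption~\ref{ass} remains in force. By Lemma~\ref{lem:unique}, each exactness statement includes uniqueness and rank one.

\begin{proposition}[Threshold for Gaussian Wigner models]\label{prop:wigner}
Let the diagonal entries be $N(0,\gamma^2)$ and the off-diagonal entries be $N(0,\sigma^2)$, with $\gamma,\sigma>0$. If $\sigma\le\gamma$, then $Q$ is exact w.h.p. If $\sigma>\gamma$, there is $c>0$ such that $\mu(Q)-\vartheta(Q)\ge c\sqrt{\ln n}$ w.h.p.
\end{proposition}

For $\sigma<\gamma$, condition (T2) holds by Lemma~\ref{lem:ratio}. The other two cases need separate arguments.

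\begin{proof}[Proof for $\sigma=\gamma$]
We may take $\sigma=\gamma=1$. Condition on $m_n=-h$ and on the index $o$ attaining it. It suffices to treat the range $1/K\le nq\le K$, where $q:=\Phi(-h)$ and $K$ is an arbitrary constant. Then $h^2\sim2\ln n$ and $\varphi(h)\le Ch/n$. Adjacency refers to $\Gamma(Q,-h)$. Put
\[
d_i:=Q_{ii}+h,\qquad b_{ij}:=(-h-Q_{ij})_+,\qquad R_i:=\sum_{j\ne i}b_{ij}.
\]
For $i\ne o$, the density of $d_i$ at $d>0$ is at most $C(h/n)e^{hd-d^2/2}$. Since $\Prob(b_{ij}>s)\le qe^{-hs}$, we have $\E e^{\lambda hR_i}\le e^{K\lambda/(1-\lambda)}$, and so
\begin{equation}\label{eq:rows}
\Prob(R_i>s)\le C_\lambda e^{-\lambda hs}\qquad(0<\lambda<1).
\end{equation}
Call $i\ne o$ \emph{low} if $d_i<h/64$. This has probability at most $n^{-31/32}$ for large $n$. Let $J$ and $J'$ be the sets of vertices at distance one and two from $o$, and put $S:=\{o\}\cup J\cup J'$. We claim that the following hold w.h.p.
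\begin{enumerate}[label=(\alph*)]
\item If $i\ne o$ is not low, then $R_i\le d_i$.
\item If $i$ is low, then $R_i^2\le hd_i/4$.
\item A neighbor $j\ne o$ of a low vertex has $d_j\ge h/2$, $R_j\le h/4$, and no second low neighbor.
\item The set $S$ induces a tree. Its vertices are neither low nor adjacent to a low vertex, and they satisfy $R_i\le1$. Apart from $Q_{oo}$ and the tree edges, the entries of $Q[S]$ have absolute value at most $\sqrt h$. If $|J|\ge2$, the second largest $b_{oj}$ is at most $1-h^{-1/4}$ times the largest.
\end{enumerate}

Use \eqref{eq:rows} with $\lambda=255/256$ for (a), and with $\lambda=1/2$ for (b). Note that $hd/256\le d^2/4$ for $d\ge h/64$, and that $hd\le h^{3/2}\sqrt d/8$ for $d\le h/64$. The expected numbers of violations are therefore at most
\[
Ch\int_{h/64}^\infty e^{-x^2/4}\,dx=o(1),\qquad Ch\int_0^\infty e^{-h^{3/2}\sqrt x/8}\,dx=O(h^{-2}).
\]
For (c), the expected number of edges $ij$ with $i$ low is at most $Kn^{1/32}$. Given such an edge with $j\ne o$, each of the events that $d_j<h/2$, that $R_j-b_{ij}>h/8$, and that $j$ has another low neighbor has probability at most $n^{-1/8+o(1)}$. Since (b) gives $b_{ij}\le h/16$, claim (c) follows.

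For (d), the graph is Erd\H{o}s--R\'enyi with $nq\le K$ and is independent of the $d_i$. The ball of radius three about $o$ has bounded expected size, and w.h.p.\ it is a tree without low vertices. Given the graph, the variables $hb_{ij}$ on the edges are i.i.d.\ and converge in law to a standard exponential variable. The remaining entries, other than $Q_{oo}$, are standard normal variables conditioned to exceed $-h$. This proves (d).

Assume (a)--(d). We find $t\in[\mu(Q),-h]$ and a positive semidefinite matrix $P\le A:=Q-tE$. This gives $\vartheta(Q)\ge t\ge\mu(Q)$, as required.

If $J$ is empty, take $t:=-h$ and $P^o:=0$. Otherwise let the index $1\in J$ maximize $b_{oj}$, and take $t:=\mu(Q[\{o,1\}])\in[-h-1,-h)$. The block $A[\{o,1\}]$ is copositive, has positive diagonal, and has a zero in the simplex. Hence $A_{o1}=-\sqrt{A_{oo}A_{11}}$. For $j\in J$ put $a_j:=(t-Q_{oj})_+$. For $j\ne1$ we have $a_j/a_1\le b_{oj}/b_{o1}\le1-h^{-1/4}$.

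Choose mutually orthogonal vectors $u_1$ and $f_j$, $j\in J\setminus\{1\}$, with $|u_1|^2=A_{11}$ and $|f_j|=1$. Put $f_1:=u_1/A_{11}$ and
\[
u_o:=-a_1f_1,\qquad u_j:=\frac{a_j}{a_1}u_1+f_j\quad(j\in J\setminus\{1\}),\qquad u_i:=-f_j\quad(i\in J'\text{ with parent }j).
\]
Let $P^o$ be their Gram matrix, padded with zeros. It agrees with $A$ at $oo$ and $11$. It equals $-a_j\le A_{oj}$ at $oj$ for $j\in J$, and it equals $-1\le A_{ij}$ on the tree edges between $J$ and $J'$. At every other position in $S\times S$, for large $h$,
\[
P^o_{ij}\le(1-h^{-1/4})(h+\sqrt h+1)+1\le h-\sqrt h\le A_{ij}.
\]
Moreover $P^o_{ii}\le1$ for $i\in J'$.

To obtain $P$, add to $P^o$ one square for each edge $ij$ not contained in $S$:
\[
b_{ij}\Bigl(\sqrt{d_i/R_i}\,x_i-\sqrt{R_i/d_i}\,x_j\Bigr)^2\ \text{ if $i$ is low},\qquad
b_{ij}(x_i-x_j)^2\ \text{ if neither end is low}.
\]
By (c), no edge has two low ends. The off-diagonal entries of $P$ outside $S\times S$ are $-b_{ij}\le A_{ij}$. The diagonal of $P$ is at most $d_i$ at a low vertex $i$, and at most $h/4+R_j\le d_j$ at a neighbor $j$ of a low vertex. It is at most $2$ on $J'$, it is unchanged on $\{o\}\cup J$, and it is at most $R_i\le d_i$ elsewhere. Since $d_i\le A_{ii}$, we have $P\le A$.
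\end{proof}

\begin{proof}[Proof for $\sigma>\gamma$]
Put $L:=\sqrt{2\ln n}$. To bound $\vartheta(Q)$ we use a spectral test matrix, as is done for the theta number of a random graph~\cite{Juhasz}. Choose $t$ with $F_O(t)=p:=(\ln n)^3/n$, so that $t\sim-\sigma L$. Let $B$ be the adjacency matrix of $\Gamma(Q,t)$.

The matrix Bernstein inequality~\cite{Tropp} states that independent centered symmetric $n\times n$ matrices $Y_e$, with operator norms at most one and $\|\sum_e\E Y_e^2\|\le v$, satisfy
\[
\Prob\Bigl(\Bigl\|\sum_eY_e\Bigr\|\ge x\Bigr)\le2n\exp\Bigl(-\frac{x^2}{2v+2x/3}\Bigr).
\]
With $v=np$, it gives $\|B-p(E-I)\|\le2(\ln n)^2$ w.h.p. Then $B+\rho I$ is DNN for $\rho:=2(\ln n)^2+1$. W.h.p.\ we also have $\langle E,B\rangle\ge n(\ln n)^3/2$ and $\operatorname{tr}Q\le n$. Hence
\begin{equation}\label{eq:dnnupper}
\vartheta(Q)\le\frac{t\langle E,B\rangle+\rho n}{\langle E,B\rangle+\rho n}=-(1+o(1))\sigma L.
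\end{equation}

To bound $\mu(Q)$, fix $k\ge2$ and $\varepsilon>0$, and put $L':=(1+\varepsilon)L$. By the chi-square tail and a union bound, w.h.p.\ every set $S$ with $|S|\le k$ satisfies
\begin{equation}\label{eq:chi}
\gamma^{-2}\sum_{i\in S}Q_{ii}^2+\sigma^{-2}\sum_{i<j,\ i,j\in S}Q_{ij}^2\le|S|L'^2.
\end{equation}
In particular, $|Q_{ii}|\le\gamma L'$ and $|Q_{ij}|\le\sqrt2\,\sigma L'$.

Let $x$ minimize $x^\top Qx$ among the points of the simplex with at most $k$ nonzero coordinates. Denote its value by $-vL'$ and its support by $S$, and put $s:=|S|$ and $r:=|x|^2$. The entry bounds give $v\le\gamma r+\sqrt2\,\sigma(1-r)$. Stationarity gives $(Qx)_i=-vL'$ for $i\in S$. Summing these equations yields
\[
-svL'=\sum_{i\in S}Q_{ii}x_i+\sum_{i<j,\ i,j\in S}Q_{ij}(x_i+x_j).
\]
By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $sv^2\le\gamma^2r+\sigma^2(1+(s-2)r)$. Thus $v^2\le\max\{(\gamma^2+\sigma^2)/2,\ \sigma^2r\}$ if $s\ge2$, while $v\le\gamma$ if $s=1$. In all cases,
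\[
v\le v_0:=\max\Bigl\{\sqrt{(\gamma^2+\sigma^2)/2},\ \max_{0\le r\le1}\min\bigl(\sigma\sqrt r,\ \gamma r+\sqrt2\,\sigma(1-r)\bigr)\Bigr\}<\sigma,
\]
and $v_0$ does not depend on $k$ or $\varepsilon$.

We remove the sparsity restriction by the grid approximation of~\cite{BdK}, in the sampling form of Nesterov~\cite{Nesterov}. Let $y$ be the empirical distribution of $k$ independent indices drawn from a global minimizer $x^\star$. Averaging over $y$ gives
\[
-v_0L'\le\E_y[y^\top Qy]=(1-1/k)\mu(Q)+\frac1k\sum_ix_i^\star Q_{ii}\le(1-1/k)\mu(Q)+\gamma L'/k.
\]
For large $k$ and small $\varepsilon$, we obtain $\mu(Q)\ge-\frac12(v_0+\sigma)L$ w.h.p. Together with \eqref{eq:dnnupper}, this proves the claim.
\end{proof}

For left tails $F_D(-x)\sim c_Dx^{-\alpha_D}$ and $F_O(-x)\sim c_Ox^{-\alpha_O}$, exactness is proved in~\cite{Chen} when $\alpha_O>\frac54\alpha_D$. In fact no condition on the diagonal tail is needed.

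\begin{proposition}[Heavy-tailed ensembles]
If $F_O(-x)\sim c_Ox^{-\alpha_O}$ as $x\to\infty$, with $c_O,\alpha_O>0$, then $Q$ is exact w.h.p.
\end{proposition}

\begin{proof}
Let $w=Q_{ij}$ be the least off-diagonal entry. Then $w\to-\infty$ in probability and $n^2F_O(w)$ is tight. The pair $\{i,j\}$ is independent of the diagonal, so $Q_{ii}$ and $Q_{jj}$ are tight. The point $(e_i+e_j)/2$ shows that w.h.p.
\[
\vartheta(Q)\le w/2+(Q_{ii}+Q_{jj})/4\le w/3.
\]
Since $F_O(w/3)/F_O(w)\to3^{\alpha_O}$, the sequence $n^2F_O(\vartheta(Q))$ is tight. Hence (T1) holds.
\end{proof}

\begin{proposition}[Laws with a finite lower endpoint]\label{prop:endpoint}
Suppose that $F_D(a+t)\sim c_Dt^{\beta_D}$ and $F_O(a+t)\sim c_Ot^{\beta_O}$ as $t\downarrow0$, with positive constants and exponents. If $\beta_O>\beta_D$, then $Q$ is exact w.h.p. If $\beta_O=\beta_D$, then, for all values of $c_D$ and $c_O$,
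\[
\liminf_{n\to\infty}\Prob(Q\text{ is inexact})>0.
\]
\end{proposition}

\begin{proof}
After a shift we may take $a=0$. The function $F_D$ is within constant factors of the log-concave function $\min(t_+,1)^{\beta_D}$. If $\beta_O>\beta_D$, then (T2) holds by Lemma~\ref{lem:ratio}.

Let $\beta_O=\beta_D$. Then $F_O\le\varepsilon F_D$ on $\R$ for some finite $\varepsilon$. Choose $c>0$ so small that, whenever $nu\le2c$, Lemma~\ref{lem:trees} applies and gives a bound of at most $1/2$. The $0$--$1$ matrix $H_0:=(H+E)/2$, where $H$ is the Horn matrix, is inexact. Put
\[
\kappa:=\tfrac12(\mu(H_0)+\vartheta(H_0))\in(0,1),\qquad\delta:=\tfrac18(\mu(H_0)-\vartheta(H_0))>0.
\]
By the power asymptotics, we may fix $\eta>0$ so small that both laws give positive mass to $[0,\delta\eta]$ and to $[(1-\delta)\eta,\eta]$.

The event $c\le nF_D(m_n)\le2c$ has probability bounded away from zero. Condition on such a value $m=m_n$ and on its index $o$. Then $m\to0$, and both $nF_O(m)$ and $nF_O(\delta m)$ are bounded away from zero and infinity. So, with probability bounded away from zero, exactly five entries of row $o$ are below $m$, and all five are below $\delta m$. Let $J$ be their index set and put $S:=\{o\}\cup J$. Given $J$, the events
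\[
\|Q[J]/\eta-H_0\|_\infty\le\delta,\qquad \min_{j\in J,\ i\notin S}Q_{ij}\ge m,\qquad\vartheta(Q[S^c])\ge m
\]
are independent, and each has probability bounded away from zero.

Suppose that all these events occur, and put $t:=m-m^2/(\eta\kappa)$. The vector $b:=(t-Q_{oj})_{j\in J}$ has entries in $[(1-\delta-o(1))m,\,m]$. The Schur complement of the entry $oo$ in $Q[S]-tE$, divided by $\eta$, equals
\[
Q[J]/\eta-(t/\eta)E-\kappa\,bb^\top/m^2.
\]
It is within $3\delta+o(1)$ of $H_0-\kappa E$, for which $\mu=4\delta$ and $\vartheta=-4\delta$. For large $n$ it is therefore copositive but not SPN. Lemma~\ref{lem:reduce}(ii) gives $\vartheta(Q[S])<t\le\mu(Q[S])$. By Corollary~\ref{cor:embed}, applied at level $m$, the matrix $Q$ is inexact.
\end{proof}

The second case includes i.i.d.\ uniform entries. It also includes the shifted exponential model, for which \cite{Chen} observed that \eqref{eq:chen} fails. In these models $F_D$ is almost log-concave and $nF_O(m_n)$ is tight, which proves the sharpness of (T2) stated after Theorem~\ref{thm:univ}.

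\subsection{Components of size five}
Chen~\cite[Section~7.2]{Chen} asks to what extent five-vertex defect components produce a gap. Under (T1) such components may be plentiful, yet w.h.p.\ they cause no gap in the full problem. For the GOE, Lemmas~\ref{lem:local} and~\ref{lem:path} show that obstructions of order five account for only an $O((\ln n)^{-1/2})$ fraction of the failures. The typical failure is a star with five leaves, centered at the least diagonal entry.

\subsection{Remaining questions}
We do not know whether the exponent $6/5$ in (T1) can be lowered to $1$ without any regularity assumption. Proposition~\ref{prop:endpoint} shows that it cannot be lowered below $1$. We have not treated finite-endpoint laws with $\beta_O<\beta_D$, and we have no closed form for the constant $V$.

\begin{thebibliography}{99}\small
\bibitem{BDDK} G.~Blekherman, S.~S.~Dey, A.~Dunbar, and B.~Kocuk, Copositive matrices with ordered off-diagonal entries, arXiv:2605.15970 (2026).
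\bibitem{Bomze} I.~M.~Bomze, On standard quadratic optimization problems, \emph{J. Global Optim.} 13 (1998), 369--387.
\bibitem{BdK} I.~M.~Bomze and E.~de Klerk, Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, \emph{J. Global Optim.} 24 (2002), 163--185.
\bibitem{BAD} S.~Burer, K.~M.~Anstreicher, and M.~D\"ur, The difference between $5\times5$ doubly nonnegative and completely positive matrices, \emph{Linear Algebra Appl.} 431 (2009), 1539--1552.
\bibitem{BY} S.~Burer and Y.~Ye, Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs, \emph{Math. Program.} 181 (2020), 1--17.
\bibitem{Chen} X.~Chen, Exactness of the DNN relaxation for random standard quadratic programs, arXiv:2605.11456 (2026).
\bibitem{Chen2} X.~Chen, Singleton optimality in standard quadratic programs with the GOE, arXiv:2605.18620 (2026).
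\bibitem{CP} X.~Chen and J.~Peng, New analysis on sparse solutions to random standard quadratic optimization problems and extensions, \emph{Math. Oper. Res.} 40 (2015), 725--738.
\bibitem{CPZ} X.~Chen, J.~Peng, and S.~Zhang, Sparse solutions to random standard quadratic optimization problems, \emph{Math. Program.} 141 (2013), 273--293.
\bibitem{CPi} X.~Chen and B.~Pittel, On sparsity of the solution to a random quadratic optimization problem, \emph{Math. Program.} 186 (2021), 309--336.
\bibitem{Diananda} P.~H.~Diananda, On non-negative forms in real variables some or all of which are non-negative, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 17--25.
\bibitem{GY} Y.~G.~G\"okmen and E.~A.~Y{\i}ld{\i}r{\i}m, On standard quadratic programs with exact and inexact doubly nonnegative relaxations, \emph{Math. Program.} 193 (2022), 365--403.
\bibitem{HN} M.~Hall and M.~Newman, Copositive and completely positive quadratic forms, \emph{Proc. Cambridge Philos. Soc.} 59 (1963), 329--339.
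\bibitem{HJL} C.~L.~Hamilton-Jester and C.-K.~Li, Extreme vectors of doubly nonnegative matrices, \emph{Rocky Mountain J. Math.} 26 (1996), 1371--1383.
\bibitem{Juhasz} F.~Juh\'asz, The asymptotic behaviour of Lov\'asz' $\vartheta$ function for random graphs, \emph{Combinatorica} 2 (1982), 153--155.
\bibitem{Nesterov} Yu.~Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71 (2003).
\bibitem{SM} N.~Shaked-Monderer, SPN graphs: when copositive $=$ SPN, \emph{Linear Algebra Appl.} 509 (2016), 82--113; arXiv:1604.02172. Corrigendum: arXiv:1712.05115.
\bibitem{Tropp} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.
\bibitem{Ycart} B.~Ycart, Extr\'emales du c\^one des matrices de type non n\'egatif, \`a coefficients positifs ou nuls, \emph{Linear Algebra Appl.} 48 (1982), 317--330.
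\end{thebibliography}

\end{document}
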